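# Exploiting Mutual Auxiliary Feedback in Seemingly Unrelated Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Auxiliary feedback that is correlated with the reward lowers the regret of a bandit algorithm, provided its mean function is known or can be estimated from extra samples. We study a setting with neither resource. There are $N$ bandits with unrelated unknown reward functions. They run side by side with noise covariance $\Sigma$, so each reward is auxiliary feedback for all the others. For every $\Sigma$, every $N$ and every horizon, we determine which vectors of regrets are achievable, up to polylogarithmic factors. This holds for any mixture of multi-armed, linear and Hölder bandits. The answer has the form of a multiple-access capacity region, with one explicit inequality for each set of bandits at each time. Our algorithm attains it under heteroscedastic noise with only two moments, and the converse already holds for Gaussian noise. Over long horizons, all multi-armed and linear bandits simultaneously do as well as if the other functions were known. At shorter horizons the bandits compete, and the multiple correlation coefficients no longer determine the regret.

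## 1 Introduction

A learner in a bandit problem often observes more than its reward. Verma et al. (2023) consider signals whose noise is correlated with the reward noise, and call them *auxiliary feedback*. Using these signals as control variates, they improve the regret bounds of parameterized bandit algorithms by a factor $(1-\rho^2)^{1/2}$, where $\rho$ is the multiple correlation coefficient. Their method needs the auxiliary mean functions, or extra samples from which to estimate them. If a signal is driven by the same action as the reward, some such knowledge is unavoidable (Remark 1).

In many applications, the available correlated signals are the outcomes of other decisions. Consider a delivery platform that runs a separate bandit in each district. Weather and holidays push the rewards of all districts in the same direction, while fluctuations in where a fixed pool of customers orders push them in opposite directions. The reward of one district is therefore auxiliary feedback for the others. However, its mean function is exactly what that district is trying to learn. A district that keeps its action fixed is a clean control but learns nothing, and a district that explores disturbs the signal on which the others rely. This leads to our question:

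***What is auxiliary feedback worth when all of its mean functions are unknown and are being learned at the same time?***

We answer it by treating the noise as a communication channel shared by the bandits. Each set $S$ of bandits has a *capacity*, an explicit function of $\Sigma$ that counts how many unknown numbers the set can learn per round at given accuracies. A vector of regret targets creates a *demand* for such numbers at each time. Our main result, Theorem 1, says that the targets are achievable, up to polylogarithmic factors, if and only if no set ever demands more than its capacity. There is no burn-in term and no condition on $\Sigma$ beyond invertibility.

For bandits of a common type, we also find the minimax value of every symmetric norm of the regret vector, including the total regret. A single algorithm attains all these values (Theorem 2). An unknown Gaussian covariance costs only a short warm-up (Theorem 3). The characterization has three consequences.

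- Over long horizons, every multi-armed or linear bandit gains its full factor $(1-\rho_i^2)^{1/2}$, with no known function and no extra sample (Corollary 1).
- For stationary noise, the regret is an explicit function of the spectrum of $\Sigma$. Every regret exponent in $(0,1/2)$ occurs for ordinary $K$-armed bandits (Corollary 2).
- Two covariance matrices with identical variances and identical coefficients $\rho_i$ can have regrets that differ by a factor of about $\sqrt N$ (Corollary 3).

### 1.1 Related work

**Auxiliary Feedback:** Verma and Hanawal (2021) and Verma et al. (2026) use control variates with known means in multi-armed bandits. The closest work to ours is Verma et al. (2023), where the auxiliary functions are known or are estimated from additional samples. Ji et al. (2025) and Huang et al. (2026) estimate them from offline data. Farias et al. (2022) help one treated unit with donor units that never experiment. In our problem every signal belongs to a learner with its own regret.

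**Correlated Semi-Bandits:** With finitely many arms, our total regret is that of a combinatorial semi-bandit with a product action set. The covariance-dependent bounds of Degenne and Perchet (2016), Perrault et al. (2020) and Zhou et al. (2024) are smallest for uncorrelated noise when the variances are fixed, so they do not capture a gain from correlation. Programs of the type of Graves and Lai (1997) can capture a gain as $T\to\infty$, but they depend on a design only through its average information. Corollary 3 shows that this is insufficient at finite horizons. Multi-task bandits (e.g., Yang et al., 2022) share structure among the reward functions, whereas we share none.

**Seemingly Unrelated Regressions and Multiple Access:** Zellner (1962) showed that regressions with correlated errors benefit from joint estimation when their regressors differ. Our sign patterns are weighing designs (Hotelling, 1944), analyzed with ridge leverage scores (Alaoui and Mahoney, 2015). The form of our criterion is inspired by multiple-access capacity regions (Tse and Hanly, 1998) and matroid partitioning (Edmonds, 1965). We also use phased elimination (Lattimore et al., 2020), medians of means (Bubeck et al., 2013), and the averaging over planted arms of Auer et al. (2002). To our knowledge, the regret region has not been characterized before.

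## 2 Problem setting

Bandit $i\in[N]$ has a compact action set $\mathcal X_i$ and an unknown reward function $f_i$ in a known class $\mathcal F_i$ of continuous functions from $\mathcal X_i$ to $[-1,1]$. In round $t$ the learner selects $x_{t,i}\in\mathcal X_i$ for every $i$ and observes
$$y_{t,i}=f_i(x_{t,i})+\varepsilon_{t,i},\qquad i\in[N].$$
Fix a positive definite matrix $\Sigma$. The noise is *Gaussian* if the vectors $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Sigma)$. It is *$\Sigma$-bounded* if, given the past and the current actions, $\varepsilon_t$ has mean zero and covariance at most $\Sigma$ in the semidefinite order. Such noise may be heavy-tailed, and its law may depend on the actions and on time.

For a policy $\pi$ and $f=(f_1,\dots,f_N)\in\prod_j\mathcal F_j$, the regret of bandit $i$ is
$$\mathfrak R_{T,i}(\pi,f)=\mathbb E\sum_{t=1}^T\big(\max f_i-f_i(x_{t,i})\big),\qquad \mathfrak R_{T,i}(\pi)=\sup_f\mathfrak R_{T,i}(\pi,f).$$
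Dropping the index $i$ gives the vector of all $N$ regrets. We write
$$\Omega=\Sigma^{-1},\qquad\sigma_i^2=\Sigma_{ii},\qquad\tau_i^2=1/\Omega_{ii}=(1-\rho_i^2)\sigma_i^2 .$$
Here $\rho_i$ is the multiple correlation coefficient of reward $i$ with the other rewards.

**Definition 1 (Probe-compatible class).** Let $h\ge1$ and let $k:(0,1]\to\mathbb N$ be non-increasing. A class $\mathcal F$ is *$(k,h)$-probe-compatible* if the following holds for every nonempty closed $\mathcal Y\subseteq\mathcal X$ and every $\Delta\in(0,1]$. There are an anchor $x^0\in\mathcal Y$, probes $x^1,\dots,x^{2k(\Delta)}\in\mathcal Y$ (repeats allowed), and a rule that turns estimates of the *contrasts* $f(x^a)-f(x^0)$ into a bounded function $\hat f$. For all $f\in\mathcal F$, if every estimate is accurate to $\Delta/\sqrt h$, then
$$|\hat f(x)-f(x)+f(x^0)|\le2\Delta\quad\text{for all }x\in\mathcal Y.$$

We call the classes in Table 1 *standard*. Appendix A.1 verifies their parameters.

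**Table 1:** Values of $k$ and $h$ for the standard classes.

| Bandit | Actions | Reward functions | $k(\Delta)$ | $h$ |
|---|---|---|---|---|
| $K$-armed, $K\ge2$ | $[K]$ | arbitrary | $K$ | $1$ |
| Linear | unit ball of $\mathbb R^d$ | $x^\top\theta$ with $\lVert\theta\rVert_2\le1$ | $d$ | $d$ |
| Hölder, $0<s\le1$ | $[0,1]^p$ | $\lvert f(x)-f(x')\rvert\le\lVert x-x'\rVert_\infty^s$ | $(1+\lceil\Delta^{-1/s}\rceil)^p$ | $1$ |

Throughout, $\mathcal F_i$ is $(k_i,h_i)$-probe-compatible, $\bar k=\max_ik_i(1/T)$, and $L=\log(4NT\bar k)$. The letters $c,C$ denote positive universal constants, and $\tilde O,\tilde\Theta$ hide powers of $L$.

**Remark 1.** It matters that different signals are driven by different decisions. Suppose one bandit observes $w_t=g(x_t)+\varepsilon^w_t$ together with $y_t$, with jointly Gaussian noise, and put $v=\operatorname{Cov}(\varepsilon^w_t,\varepsilon_t)/\operatorname{Var}(\varepsilon_t)$. If $g=vf$, then $w_t-vy_t$ is independent noise that the learner could have generated itself. An unrestricted unknown $g$ therefore leaves the minimax regret unchanged.

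## 3 Known covariance matrix

We first assume that $\Sigma$ is known. Section 4 removes this assumption. All proofs are in the supplementary material.

### 3.1 Capacity of a set of bandits

Let $S\subseteq[N]$ be nonempty, and let $D_S=\operatorname{diag}(D_i)_{i\in S}$ contain positive squared accuracies. The matrix $\Sigma_{S|S^c}=(\Omega_{SS})^{-1}$ is the covariance that remains in $S$ after regressing on the noise outside $S$. The *capacity* of $S$ is
$$\operatorname{cap}(S;D)=\operatorname{tr}\big[D_S(D_S+\Sigma_{S|S^c})^{-1}\big]\in(0,|S|).$$
It is a soft count of the directions in which the remaining noise is below the desired accuracy.

**Definition 2 (Regret region).** A nonempty set $S$ is *overloaded* at time $t$ and accuracies $\Delta_i\in(0,1]$, $i\in S$, if
$$t\cdot\operatorname{cap}(S;D)<\sum_{i\in S}k_i(\Delta_i),\qquad\text{where }D_i=\Delta_i^2/h_i.\tag{1}$$
The region $\mathcal R_T(\Sigma)$ consists of all $R\in(0,\infty]^N$ such that, for every $t\in[T]$, no subset of $\{i:R_i\le t\}$ is overloaded at time $t$ and accuracies $\Delta_i=R_i/t$.

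Every set is overloaded at $t=1$, so all coordinates of a vector in $\mathcal R_T(\Sigma)$ exceed $1$.

### 3.2 Other rewards as control variates

Apart from centering, $(\Omega y_t)_i/\Omega_{ii}$ is the hybrid reward of Verma et al. (2023) with the optimal coefficient. We cannot center it, since the other means are unknown. Instead, a chosen group of bandits alternates between two actions according to different sign patterns, while the rest hold still. Generalized least squares then separates the contrasts. With the right group, contrasts are delivered at nearly the rate $\operatorname{cap}(S;D)$.

**Lemma 1.** *Let the noise be $\Sigma$-bounded. For every $S$ and $D$ there are a nonempty set $A\subseteq S$ and a block of at most*
$$C_1L^3\,|A|/\operatorname{cap}(S;D)$$
*rounds with the following properties, where $C_1$ is universal. Each $i\in A$ plays only two prescribed actions $x_i,x_i'$, and every other bandit repeats one prescribed action. For each $i\in A$, the block returns an estimate of $f_i(x_i)-f_i(x_i')$ that is accurate to $\sqrt{D_i}$ with probability at least $1-e^{-2L}$. The set $A$ and the switching pattern do not depend on the prescribed actions.*

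The next result says that no policy, however adaptive, can escape an overload.

**Lemma 2.** *Let the classes be standard and the noise Gaussian. Suppose $S$ is overloaded at time $t\le T$ and accuracies $\Delta_i\in[1/T,1]$. Then there is a prior on $\prod_j\mathcal F_j$ such that, for every policy $\pi$, the bandits $i\in S$ with*
$$\mathbb E_f\,\mathfrak R_{T,i}(\pi,f)\ge c\,t\Delta_i/L^3$$
*account for at least half of $\sum_{i\in S}k_i(\Delta_i)$.*

The proof makes all functions in $S$ random at once. It shows that one round removes at most $\operatorname{cap}(S;D)$ units of posterior variance, whatever actions are played.

### 3.3 Regret region with known covariance matrix

Our algorithm keeps a set $\mathcal Y_i$ of surviving actions for each bandit and plays only surviving actions. To *refine bandit $i$ at accuracy $\Delta$*, it estimates the $2k_i(\Delta)$ contrasts of Definition 1 for $\mathcal Y_i$. It then replaces $\mathcal Y_i$ by the closure of
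$$\{x\in\mathcal Y_i:\hat f_i(x)\ge\textstyle\sup_{\mathcal Y_i}\hat f_i-4\Delta\}.$$

> **MUX** Multiplexed elimination
>
> 1. **Input:** $\Sigma$, $T$ and targets $R$. Set $\mathcal Y_i=\mathcal X_i$. Stop as soon as $T$ rounds have been played.
> 2. **For** phases $t=1,2,4,\dots$ with $t\le T$:
>    - Each $i$ with $R_i\le t$ sets $\Delta_i=R_i/t$ and $D_i=\Delta_i^2/h_i$, and queues the contrasts needed for refinement at accuracy $\Delta_i$.
>    - While the set $S$ of bandits with a nonempty queue is nonempty, run the block of Lemma 1 for $(S,D)$. It serves one contrast of each $i\in A$.
>    - Complete the refinements.
> 3. Play any surviving actions in the remaining rounds.

**Theorem 1.** *For every $N$, $T$ and $\Sigma$, the following hold.*

*(a) If $R\in\mathcal R_T(\Sigma)$ and the noise is $\Sigma$-bounded, then*
$$\mathfrak R_{T,i}(\mathrm{MUX})\le CL^5R_i\quad\text{for all }i.$$

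*(b) If the classes are standard and the noise is Gaussian, then every policy $\pi$ satisfies*
$$CL^3\,\mathfrak R_T(\pi)\in\mathcal R_T(\Sigma).$$

Thus $\mathcal R_T(\Sigma)$ is the set of achievable regret vectors, up to a factor that does not depend on $\Sigma$. The same region describes Gaussian noise and worst-case $\Sigma$-bounded noise. For this problem, that provides the extension to heteroscedastic and non-Gaussian noise proposed by Verma et al. (2023).

Although the region has exponentially many constraints, MUX never enumerates them. Its schedule is independent of the data and can be computed beforehand in expected time polynomial in $N$, $T$ and $L$. During play, the bandits need to exchange only their rewards.

**Remark 2.** Auxiliary feedback with a known function can be included. After the function is subtracted, the signal is a bandit with one action, to which we assign the target $R_j=\infty$. Both parts of Theorem 1 hold with this convention and the same proofs.

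### 3.4 Minimax regret without targets

Suppose now that all bandits have the same parameters $(k,h)$. Let $\|\cdot\|$ be a *symmetric* norm, meaning that it is invariant under permutations and sign changes. The $\ell_1$ norm gives the total regret, and the $\ell_\infty$ norm gives the regret of the worst-off bandit. Define
$$V_T(\Sigma)=\sup\big\{t\Delta\,\|\mathbf 1_S\|:\ t\in[T],\ \Delta\in[1/t,1],\ S\text{ is overloaded at time }t\text{ and common accuracy }\Delta\big\}.$$

The following variant of MUX needs neither targets nor the norm.

> **MUX-U** Multiplexed elimination without targets
>
> 1. **Input:** $\Sigma$ and $T$. Set $\mathcal Y_i=\mathcal X_i$ and $a_i=2$. Stop as soon as $T$ rounds have been played.
> 2. **For** $t=1,2,4,\dots$ with $t\le T$, and for $\Delta=1,\frac12,\dots,\frac1t$, run a session with a budget of $2C_1L^4t$ rounds:
>    - Let $S=\{i:a_i>\Delta\}$. If $S$ is empty, end the session. Otherwise take $A$ from Lemma 1 with $D_i=\Delta^2/h$.
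>    - If $2k(\Delta)$ such blocks do not fit in the remaining budget, end the session.
>    - Run these blocks, refine every $i\in A$ at accuracy $\Delta$, set $a_i=\Delta$ for $i\in A$, and repeat.
> 3. Play any surviving actions in the remaining rounds.

**Theorem 2.** *For $\Sigma$-bounded noise and every symmetric norm,*
$$\|\mathfrak R_T(\text{MUX-U})\|\le CL^7\,V_T(\Sigma).$$
*For standard classes and Gaussian noise,*
$$\inf_\pi\sup_f\|\mathfrak R_T(\pi,f)\|\ge c\,V_T(\Sigma)/L^3.$$

## 4 Estimated covariance matrix

The covariance can be learned without knowing any reward function. Let $n_0=\lceil12(N+L)\rceil$. In a warm-up, each bandit runs a single-bandit algorithm $\mathfrak A_i$ for $n_0$ steps. Each selected action is played twice, and $\mathfrak A_i$ receives the first reward. Let $z_u$ be the difference between the two reward vectors of step $u$, and set
$$\hat\Sigma=\frac2{n_0}\sum_{u=1}^{n_0}z_uz_u^\top.$$
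Write $w_i$ for the worst-case regret of $\mathfrak A_i$ over $n_0$ steps.

**Theorem 3.** *Let the noise be Gaussian with unknown covariance $\Sigma$. The warm-up followed by MUX with inputs $(\hat\Sigma,T,3R)$ satisfies*
$$\mathfrak R_{T,i}\le CL^5R_i+2w_i\quad\text{for all }i$$
*whenever $R\in\mathcal R_T(\Sigma)$. For bandits with common $(k,h)$, the warm-up followed by MUX-U with inputs $(\hat\Sigma,T)$ satisfies $\|\mathfrak R_T\|\le CL^7V_T(\Sigma)+2\|w\|$ for every symmetric norm.*

For multi-armed and linear bandits, one can take $w_i=\tilde O(\sigma_i\sqrt{h_ik_iN}+k_i)$ without knowing $\sigma_i$. If moreover $N\le\min_ik_i$, the cost of the warm-up is absorbed in the first term. The whole region is then achievable without knowledge of $\Sigma$.

## 5 Examples

We now evaluate the characterization in three settings.

**Regret vs. horizon:** Consider multi-armed and linear bandits, for which $\sqrt{h_ik_i}$ equals $\sqrt K$ and $d$, respectively. Let $t_0$ be the largest eigenvalue of the matrix $\Lambda$ with entries $\Lambda_{ij}=\sqrt{k_ik_j}\,\tau_i\tau_j\Omega_{ij}$. Since $\Lambda_{ii}=k_i$, we have $\max_ik_i\le t_0\le\sum_ik_i$.

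**Corollary 1.** *The region $\mathcal R_T(\Sigma)$ contains the vector*
$$R_i=\sigma_i\sqrt{2h_ik_i}\,\Big(\sqrt{(1-\rho_i^2)T}+\sqrt{2t_0}\Big)+2k_i.$$
*Conversely, every $R\in\mathcal R_T(\Sigma)$ has $R_i\ge\min\big\{T,\ \sigma_i\sqrt{(1-\rho_i^2)h_ik_iT}\big\}$.*

The leading term is the rate that bandit $i$ would have if all the other functions were revealed. All $N$ bandits attain it together.

**Regret vs. spectrum:** Call $\Sigma$ *stationary* if it is invariant under a transitive group of permutations of $[N]$. Circulant matrices are an example.

**Corollary 2.** *Let all bandits have the same standard class, and let the noise be Gaussian. If $\Sigma$ is stationary with eigenvalues $\lambda_1,\dots,\lambda_N$, the minimax total regret is $\tilde\Theta(Nr^\star)$, where*
$$r^\star=\sup\Big\{t\Delta:\ t\in[T],\ \Delta\in[1/t,1],\ \frac1N\sum_{j=1}^N\frac{\Delta^2}{\Delta^2+h\lambda_j}<\frac{k(\Delta)}t\Big\}.$$
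*In particular, take $K$-armed bandits and $\lambda_j=(j/N)^\nu$ with $1<\nu<2$. For $K\le T\le NK$, the quantity $r^\star$ is of order $K^{\nu/2}T^{1-\nu/2}$, with constants depending on $\nu$.*

When $N$ is a power of two, a stationary matrix with any given spectrum is obtained by using the Walsh–Hadamard basis as eigenvectors.

**Regret vs. correlation coefficient:** Consider $N\ge2$ bandits with $K$ arms each, a horizon $T\ge K$, and $\Sigma_\omega=(1-\omega)I+\omega\mathbf 1\mathbf 1^\top$. All variances equal $1$, and $\tau_i\to0$ at both ends of the range $-1/(N-1)<\omega<1$. We can therefore choose $\omega_-<0<\omega_+$ with $\tau_i=1/T$ in both cases. The two matrices have the same $\sigma_i$ and the same $\rho_i$. The positive value models a common shock, and the negative value models noise whose total is nearly conserved.

**Corollary 3.** *The region $\mathcal R_T(\Sigma_{\omega_+})$ contains $(4K,\dots,4K)$. Put $r_j=\sqrt{K\min\{jK,T\}}$. The region $\mathcal R_T(\Sigma_{\omega_-})$ contains every permutation of $(4r_1,\dots,4r_N)$, and the $j$-th smallest coordinate of each of its elements is at least $r_j/3$.*

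Under a common shock, every bandit has regret $\tilde O(K)$. Under a conserved total, the Pareto frontier consists of priority orders. Any bandit can come first and have regret $\tilde O(K)$, but for $T\ge NK$ the $j$-th in line pays $\tilde\Theta(K\sqrt j)$.

With independent random signs, the expected information matrix of the design in Lemma 1 is proportional to $\operatorname{diag}(\tau_i^{-2})$ under both covariances. Replacing that design by its average would therefore miss this separation.

## 6 Conclusion

We determined the value of auxiliary feedback that comes from other learners whose mean functions are unknown. The achievable regret vectors are those that never overload a set of bandits. The familiar factor $(1-\rho^2)^{1/2}$ comes from the constraints for single bandits, while the larger sets describe competition for the shared noise.

We have not optimized the logarithmic factors, and we do not claim that the warm-up term is optimal for every unknown covariance. Contextual bandits remain open, because a bandit whose context changes cannot hold its mean still.

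## A Supplementary material

### A.1 Missing proofs related to auxiliary feedback

#### Results from probability

**Fact 1** (Tropp, 2012, Theorem 1.1). Let $Z_u$ be independent $m\times m$ matrices with $0\preceq Z_u\preceq I$, and let $\mu=\lambda_{\min}(\sum_u\mathbb EZ_u)$. Then $\mathbb P(\lambda_{\min}(\sum_uZ_u)\le\mu/2)\le me^{-\mu/8}$.

**Fact 2** (Davidson and Szarek, 2001, Theorem II.13). Let $n\ge N$. With probability at least $1-2e^{-u^2/2}$, all singular values of an $n\times N$ standard Gaussian matrix lie within $\sqrt N+u$ of $\sqrt n$.

**Fact 3** (a consequence of Birnbaum, 1942). For $z\ge0$, the standard normal tail $\bar\Phi$ satisfies $-\bar\Phi'(z)=e^{-z^2/2}/\sqrt{2\pi}\le(1+z)\bar\Phi(z)$.

#### Properties of the capacity

For $M\succeq0$, let $\psi(M)=M(I+M)^{-1}=I-(I+M)^{-1}$. This map is monotone in the semidefinite order. Put $\Gamma_S=D_S^{1/2}\Omega_{SS}D_S^{1/2}$. Then
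$$\psi(\Gamma_S)=D_S^{1/2}(D_S+\Sigma_{S|S^c})^{-1}D_S^{1/2}.\tag{2}$$
Thus $\operatorname{cap}(S;D)$ is the sum of the leverage scores $\ell_i(S)=\psi(\Gamma_S)_{ii}$.

**Lemma 3.**

*(i) If $i\in A\subseteq S$, then $\ell_i(A)\ge\ell_i(S)\ge D_i/(D_i+\sigma_i^2)$.*

*(ii) The capacity is non-decreasing in $S$, in $D$ and in $\Omega$.*

*(iii) If all $M_u\succeq0$, then $\operatorname{tr}\psi(\sum_uM_u)\le\sum_u\operatorname{tr}\psi(M_u)$.*

*Proof.* (i) By the Schur complement formula, $(M_{AA})^{-1}\preceq(M^{-1})_{AA}$ for every $M\succ0$. Taking $M=I+\Gamma_S$ gives the first inequality. The same fact gives $\Sigma_{S|S^c}\preceq\Sigma_{SS}$ and $(M^{-1})_{ii}\ge1/M_{ii}$. Together with (2), these give the second.

(ii) Monotonicity in $S$ follows from eigenvalue interlacing. The other two claims follow from the monotonicity of $\psi$, since $\Gamma_S$ has the same eigenvalues as $\Omega_{SS}^{1/2}D_S\Omega_{SS}^{1/2}$.

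(iii) We have $\operatorname{tr}[M_u(I+\sum_vM_v)^{-1}]\le\operatorname{tr}[M_u(I+M_u)^{-1}]$. Sum over $u$. ∎

#### Verification of Table 1

For $K$ arms, probe every arm in $\mathcal Y$.

For the Hölder class, let $m=1+\lceil\Delta^{-1/s}\rceil$ and partition the domain into $m^p$ cubes of side $1/m$. Probe one point of $\mathcal Y$ in each cube that meets $\mathcal Y$, and let $\hat f$ be constant on cubes. The error is at most $\Delta+m^{-s}\le2\Delta$.

For the linear class, we use the determinant argument for volumetric spanners (Bhaskara et al., 2023), which applies to any compact action set. Fix $x^0\in\mathcal Y$ and work in the span of $\mathcal Y-x^0$, which we may assume is nonzero. Choose $v_1,\dots,v_{2d}\in\mathcal Y-x^0$ to maximize the determinant of $W=\sum_av_av_a^\top$. The probes are the points $x^0+v_a$.

Let $v\in\mathcal Y-x^0$ and $W'=W+vv^\top$. Removing one of these $2d+1$ vectors, say $v'$, multiplies $\det W'$ by $1-v'^\top W'^{-1}v'$. By maximality, $v$ has the smallest value of $v'^\top W'^{-1}v'$. These values sum to at most $d$, so $v^\top W'^{-1}v<1/2$. The Sherman–Morrison formula gives $v^\top W^{-1}v<1$.

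Hence $v=\sum_a\beta_av_a$ with $\beta_a=v_a^\top W^{-1}v$ and $\sum_a\beta_a^2<1$. Combining the estimated contrasts with these coefficients gives an error of at most $\sqrt{2d}\cdot\Delta/\sqrt d\le2\Delta$.

#### Proof of Lemma 1

*Choice of the group.* Sort the scores $\ell_i(S)$ in decreasing order. Since $\sum_{j\le N}1/j\le L$, some $j$ satisfies $j\,\ell_{(j)}\ge\operatorname{cap}(S;D)/L$. Let $A$ consist of the first $j$ bandits, and let $\lambda=\ell_{(j)}<1$. By Lemma 3(i), $\ell_i(A)\ge\lambda$ for all $i\in A$.

*Choice of the signs.* Let $n=\lceil32L/\lambda\rceil$, and let $B_1,\dots,B_n$ be diagonal $|A|\times|A|$ matrices of independent uniform signs. The matrices $Z_u=B_u\psi(\Gamma_A)B_u$ satisfy
$$0\preceq Z_u\preceq I,\qquad\mathbb EZ_u=\operatorname{diag}(\ell_i(A))\succeq\lambda I.$$
By Fact 1, $\sum_uZ_u\succeq16I$ with probability at least $1-Ne^{-4L}\ge1/2$. Fix signs for which this holds. Since $\Gamma_A\succeq\psi(\Gamma_A)$ and diagonal matrices commute,
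$$J:=\sum_uB_u\Omega_{AA}B_u\succeq16D_A^{-1}.$$

*Estimation.* Play one pair of rounds for each $u$. Bandit $i\in A$ plays $x_i$ and then $x_i'$ if $(B_u)_{ii}=1$, and uses the opposite order otherwise. Let $z_u$ be the first reward vector minus the second, and let $\Pi:\mathbb R^A\to\mathbb R^N$ be the coordinate inclusion. The means outside $A$ cancel, so
$$z_u=\Pi B_u\gamma+\eta_u,\qquad\gamma_i=f_i(x_i)-f_i(x_i').$$
Given the history before these $2n$ rounds, the $\eta_u$ are centered and uncorrelated, with covariance at most $2\Sigma$. Since $\Pi^\top\Omega\Sigma\Omega\Pi=\Omega_{AA}$, the estimator
$$\hat\gamma=J^{-1}\sum_uB_u\Pi^\top\Omega z_u$$
is unbiased with covariance at most $2J^{-1}\preceq D_A/8$. By Chebyshev's inequality, $|\hat\gamma_i-\gamma_i|>\sqrt{D_i}$ has conditional probability at most $1/8$.

*Boosting.* Repeat this procedure $M$ times, where $M$ is the least odd integer above $6L$, and take coordinatewise medians. A given median fails with probability at most $2^M8^{-M/2}\le e^{-2L}$. The length of the block is
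$$2nM\le C_1L^2/\lambda\le C_1L^3|A|/\operatorname{cap}(S;D).\qquad∎$$

#### Proof of Lemma 2

Write $k_i=k_i(\Delta_i)\le\bar k$, $b=3\sqrt L$ and $\alpha_i=\sqrt{D_i}/(30b)$.

*Step 1: the prior.* Set $f_j=0$ for $j\notin S$. For $i\in S$, set
$$f_i=\alpha_i\sum_{a=1}^{k_i}\xi_{i,a}\varphi_{i,a},$$
where the $\xi_{i,a}$ are independent standard normal variables. The basis functions are:

- the indicators of the arms, for a multi-armed bandit;
- the coordinate functions, for a linear bandit;
- the tents $(1-2m\|x-x_a\|_\infty)_+$ at the centers $x_a$ of the $m^p$ cubes above, for a Hölder bandit.

In all cases $\sum_a\varphi_{i,a}(x)^2\le1$.

Let $\mathcal G$ be the event that all $|\xi_{i,a}|\le b$. On $\mathcal G$ every $f_i$ belongs to $\mathcal F_i$. This is immediate for the first two classes. For the Hölder class, it follows from $m^s\le3/\Delta_i$ and
$$|f_i(x)-f_i(x')|\le2b\alpha_i\min\{1,m\|x-x'\|_\infty\}\le2b\alpha_im^s\|x-x'\|_\infty^s.$$
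A union bound gives
$$\bar k\,\mathbb P(\mathcal G^c)\le2N\bar k^2e^{-9L/2}\le1/256.\tag{3}$$

The prior in the lemma is this law conditioned on $\mathcal G$. Regret is non-negative, so it suffices to run the policy under the unconditioned law and bound from below the expected regret incurred on $\mathcal G$.

*Step 2: the variance removed in one round.* Fix a universal $k_0$ such that $\sqrt{2\pi}(1+\sqrt{2\log k})/k\le1/20$ for all $k\ge k_0$. Let $\kappa=c_0/b^4$, where the universal constant $c_0$ is so small that
$$\kappa k_0\le1/64,\qquad\sqrt{2\pi}\,(1+b)\,b\sqrt\kappa/2\le1/20.$$
Put $n=\lceil\kappa t/2\rceil\le T$. Let $H$ consist of the first $n-1$ rounds and the internal randomness of the policy. It determines the first $n$ action vectors.

In round $u$, the vector of means on $S$ is $D_S^{1/2}X_u\xi$. Row $i$ of $X_u$ has the entries $\varphi_{i,a}(x_{u,i})/(30b)$ in the columns $(i,a)$ and zeros elsewhere. Hence $X_uX_u^\top\preceq I$.

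The actions depend on $\xi$ only through past observations. The posterior given $H$ is therefore a Gaussian law $\mathcal N(\hat\xi,Q)$ with
$$Q=\Big(I+\sum_{u<n}X_u^\top\Gamma_SX_u\Big)^{-1}.$$
The nonzero eigenvalues of $X_u^\top\Gamma_SX_u$ are those of $\Gamma_S^{1/2}X_uX_u^\top\Gamma_S^{1/2}\preceq\Gamma_S$. Lemma 3(iii) and (1) now give
$$\operatorname{tr}(I-Q)\le(n-1)\operatorname{cap}(S;D)\le\frac\kappa2\sum_{i\in S}k_i.$$

Define $e_{i,a}=\mathbb E[1-Q_{(i,a),(i,a)}]=\mathbb E\,\hat\xi_{i,a}^2$. By Markov's inequality, the bandits satisfying
$$\sum_ae_{i,a}\le\kappa k_i\tag{4}$$
account for at least half of $\sum_{i\in S}k_i$.

Fix such a bandit and drop its index, so that $\xi$ now denotes its own $k$ coefficients. Fix a round $u\le n$, and let $r_u=\max f-f(x_u)$. We will show that
$$\mathbb E[r_u\mathbf 1_{\mathcal G}]\ge\frac{\alpha\sqrt h}{12b}=\frac{\Delta}{360b^2}.\tag{5}$$
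Summing (5) over the $n\ge\kappa t/2$ rounds gives $c\,t\Delta/L^3$, as required.

*Step 3: linear bandits, and bandits with $k<k_0$.* For a linear bandit, $\mathbb E\max f=\alpha\mathbb E\|\xi\|_2\ge\alpha\sqrt{2d/\pi}$. For the other classes $k\ge2$, so $\mathbb E\max f\ge\alpha\mathbb E\max\{\xi_1,\xi_2\}=\alpha/\sqrt\pi$. In both cases $\mathbb E\max f\ge\alpha\sqrt h/2$.

Since $H$ determines $x_u$, inequality (4) gives
$$\mathbb Ef(x_u)\le\alpha\,\mathbb E\|\hat\xi\|_2\le\alpha\sqrt{\kappa k}\le\alpha\sqrt h/8.$$
Finally, $r_u\le2\alpha\|\xi\|_2$. By Cauchy–Schwarz and (3),
$$\mathbb E[r_u\mathbf 1_{\mathcal G^c}]\le2\alpha\sqrt{k\,\mathbb P(\mathcal G^c)}\le\alpha/8.$$
Thus $\mathbb E[r_u\mathbf 1_{\mathcal G}]\ge\alpha\sqrt h/4$, which implies (5).

*Step 4: multi-armed and Hölder bandits with $k\ge k_0$.* Here $h=1$ and the cells $\{\varphi_a>0\}$ are disjoint. Let $\hat a$ be the cell containing $x_u$, or $\hat a=1$ if there is none. Define $z$ by $\bar\Phi(z)=1/k$, so that $0\le z\le\sqrt{2\log k}\le b$.

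Let $\mathbb P_a$ be the law of the experiment when the prior mean of $\xi_a$ is shifted to $z$. Its density with respect to $\mathbb P$ is $e^{z\xi_a-z^2/2}$. Restricted to $H$, the density is
$$\mathbb E\big[e^{z\xi_a-z^2/2}\mid H\big]=\exp\big(z\hat\xi_a-z^2(1-Q_{aa})/2\big).$$
Since $\mathbb E\hat\xi_a=0$, the laws of $H$ satisfy $\mathrm{KL}(\mathbb P\,\|\,\mathbb P_a)=z^2e_a/2$. By Pinsker's inequality, Cauchy–Schwarz and (4),
$$\sum_a\mathbb P_a(\hat a=a)\le1+\frac z2\sum_a\sqrt{e_a}\le1+\frac{kz\sqrt\kappa}2.$$
On the event $\{\xi_a>z\}$ we have $d\mathbb P/d\mathbb P_a\le e^{-z^2/2}$. Using Fact 3,
$$\mathbb P(\xi_{\hat a}>z)\le e^{-z^2/2}\sum_a\mathbb P_a(\hat a=a)\le\sqrt{2\pi}(1+z)\Big(\frac1k+\frac{z\sqrt\kappa}2\Big)\le\frac1{10}.$$

Now let $z'=z+1/(2+z)$. Integrating Fact 3 from $z$ to $z'$ gives $\bar\Phi(z')\ge1/(ek)$. Therefore
$$\mathbb P(\max_a\xi_a>z')\ge1-e^{-1/e}>0.3.$$
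With probability at least $0.3-0.1-1/256>1/6$, the event $\mathcal G$ holds together with $\xi_{\hat a}\le z$ and $\max_a\xi_a>z'$. In that case $r_u\ge\alpha(z'-z)\ge\alpha/(2b)$. This proves (5). ∎

### A.2 Missing proofs related to regret analysis

Either algorithm produces at most $NT$ estimates in $T$ rounds. By Lemma 1, all of them are accurate except with probability $NTe^{-2L}\le1/T$. The exceptional event adds at most $2$ to each regret, so we argue on its complement.

On that complement, Definition 1 shows that a refinement at accuracy $\Delta$ keeps every optimal action and leaves only actions with gap at most $8\Delta$.

#### Proof of Theorem 1

(a) Consider phase $t$. Let $q$ be the current number of queued contrasts, and let $S$ be the set of bandits that own them. Since $S$ is not overloaded,
$$q\le2\sum_{i\in S}k_i(\Delta_i)\le2t\operatorname{cap}(S;D).$$
The next block therefore lasts at most $2C_1L^3t\,|A|/q$ rounds, and it lowers $q$ by $|A|$. Initially $q\le2N\bar k$, so the ratios $|A|/q$ sum to at most $1+\log(2N\bar k)\le2L$. The phase lasts at most $4C_1L^4t$ rounds.

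During this phase, every surviving action of bandit $i$ has gap at most $16R_i/t$. Indeed, if $R_i\le t/2$, the bandit was refined in the previous phase at accuracy $2R_i/t$. Otherwise its gaps are at most $2<4R_i/t$.

Each phase thus costs bandit $i$ at most $64C_1L^4R_i$, and there are at most $2L$ phases. The last phase has $t>T/2$, so afterwards all gaps are at most $16R_i/T$. The claim follows because $R_i>1$.

(b) Let $c$ be the constant of Lemma 2, and put $R=(2/c)L^3\mathfrak R_T(\pi)$. Every singleton is overloaded at $t=1$ and $\Delta=1$, so Lemma 2 gives $R_i\ge2$ for all $i$.

If $R\notin\mathcal R_T(\Sigma)$, some set is overloaded at a time $t\le T$ and accuracies $\Delta_i=R_i/t\in[1/T,1]$. By Lemma 2, one of its members has
$$\mathfrak R_{T,i}(\pi)\ge cR_i/L^3=2\,\mathfrak R_{T,i}(\pi).$$
This is impossible, since that regret is positive and finite. ∎

#### Proof of Theorem 2

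Symmetric norms are monotone on non-negative vectors. Write $V_T=V_T(\Sigma)$. The choice $t=1$, $\Delta=1$, $S=[N]$ shows that $V_T\ge\|\mathbf 1\|$.

*Lower bound.* Take any triple $(t,\Delta,S)$ in the definition of $V_T$, and any policy. Lemma 2 gives a set $S'\subseteq S$ with $|S'|\ge|S|/2$ on which all Bayes regrets are at least $c\,t\Delta/L^3$. By Jensen's inequality and symmetry,
$$\sup_f\|\mathfrak R_T(\pi,f)\|\ge\|\mathbb E_f\,\mathfrak R_T(\pi,f)\|\ge\frac{c\,t\Delta}{L^3}\|\mathbf 1_{S'}\|\ge\frac{c\,t\Delta}{2L^3}\|\mathbf 1_S\|.$$

*Upper bound.* The schedule does not depend on the data, so we may describe it as if it were never stopped at round $T$.

Consider a session $(t,\Delta)$. If the current set $S$ is not overloaded, its $2k(\Delta)$ blocks take at most $2C_1L^3t\,|A|/|S|$ rounds. As $S$ shrinks, the ratios $|A|/|S|$ sum to at most $L$. Hence the budget can end the session only if one of the sets encountered was overloaded. That set contains every bandit left unserved. After the session we therefore have
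$$t\Delta\,\|\mathbf 1_{\{i:\,a_i>\Delta\}}\|\le V_T,$$
and this persists because the $a_i$ only decrease.

Let $u^{(t)}$ be the vector $(ta_i)_i$ after all sessions with parameter $t$. Each $a_i$ lies in $\{2,1,\frac12,\dots,\frac1t\}$, so
$$u^{(t)}=\mathbf 1+\sum_{\Delta\in\{1,1/2,\dots,1/t\}}t\Delta\,\mathbf 1_{\{i:\,a_i>\Delta\}}.$$
It follows that $\|u^{(t)}\|\le CLV_T$.

The sessions with parameter $t$ last at most $CL^5t$ rounds in total. During them, the gaps of bandit $i$ are at most $16u_i^{(t/2)}/t$ if $t\ge2$, and at most $2$ if $t=1$. The rounds after the last value of $t$ cost at most $16u^{(t)}_i$. Coordinatewise,
$$\mathfrak R_T(\text{MUX-U})\le CL^5\Big(\mathbf 1+\sum_tu^{(t)}\Big).$$
The sum has at most $2L$ terms, which proves the bound. ∎

#### Proof of Theorem 3

The means cancel in the differences $z_u$, so these vectors are i.i.d. $\mathcal N(0,2\Sigma)$. Apply Fact 2 with deviation $\sqrt{2L}$, noting that $\sqrt N+\sqrt{2L}\le\sqrt{n_0}/2$. Except with probability $2e^{-L}\le1/T$,
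$$\Sigma\preceq\hat\Sigma\preceq9\Sigma.$$

On this event the later noise is $\hat\Sigma$-bounded. By Lemma 3(ii), the capacity for $(\hat\Sigma,D)$ is at least the capacity for $(\Sigma,D/9)$. Since each $k_i$ is non-increasing, a set that is overloaded for $\hat\Sigma$ at accuracies $\Delta_i$ is overloaded for $\Sigma$ at accuracies $\Delta_i/3$.

Consequently, $R\in\mathcal R_T(\Sigma)$ implies $3R\in\mathcal R_T(\hat\Sigma)$. Likewise $V_T(\hat\Sigma)\le3V_T(\Sigma)$, where triples with $t\Delta<3$ are covered by $V_T(\Sigma)\ge\|\mathbf 1\|$. Now apply the upper bounds of Theorems 1 and 2. The warm-up adds at most $2w_i$, and the exceptional event adds at most $2$. ∎

We also justify the two comments after Theorem 3. For a single multi-armed or linear bandit, (1) implies $t<2k$ or $t\Delta^2<2hk\sigma^2$. Hence $V_{n_0}\le2k+\sigma\sqrt{2hkn_0}$. Applying Theorem 3 to this bandit alone, with horizon $n_0$ and an arbitrary warm-up, gives the stated $w_i$.

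Next, the singleton constraint at $t=\min\{k_i,T\}$ forces $R_i>\min\{k_i,T\}$. The warm-up costs at most $\min\{4n_0,2T\}$, which is at most $CLR_i$ when $N\le k_i$.

### A.3 Missing proofs related to the examples

#### Proof of Corollary 1

Fix $t\le T$ and a nonempty $S\subseteq\{i:R_i\le t\}$, and let $D_i=R_i^2/(h_it^2)$.

Suppose $t\ge2t_0$. We have $D_i\ge2k_i\tau_i^2/t$ and $2\Lambda_{SS}/t\preceq I$. By Lemma 3(ii),
$$\operatorname{cap}(S;D)\ge\operatorname{tr}\psi(2\Lambda_{SS}/t)\ge\operatorname{tr}\Lambda_{SS}/t=\sum_{i\in S}k_i/t.$$

Suppose instead that $t<2t_0$. Then $D_i\ge2k_i\sigma_i^2/t$, and $t\ge R_i\ge2k_i$ for $i\in S$. Lemma 3(i) gives $\ell_i(S)\ge k_i/t$. In both cases $S$ is not overloaded.

For the converse, suppose $R_i\le T$. The constraint for $S=\{i\}$ and $t=T$ gives $k_i\le TD_i/\tau_i^2=R_i^2/(h_iT\tau_i^2)$. ∎

#### Proof of Corollary 2

Let $D_i=\Delta^2/h$ for all $i$, and put
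$$F(\Delta)=\frac1N\sum_j\frac{\Delta^2}{\Delta^2+h\lambda_j}.$$
By stationarity, every score $\ell_i([N])$ equals $F(\Delta)$. Lemma 3(i) gives
$$\operatorname{cap}(S;D)\ge|S|\,F(\Delta),\quad\text{with equality for }S=[N].\tag{6}$$
So if any set is overloaded, then $[N]$ is overloaded. Hence $V_T=\|\mathbf 1\|\,r^\star$, and Theorem 2 applies.

For the example, put $j_0=N\Delta^{2/\nu}\le N$. With constants depending on $\nu$,
$$NF(\Delta)=\sum_{j\le N}\frac1{1+(j/j_0)^\nu}\asymp\min\{j_0,j_0^\nu\}.$$
Thus $F(\Delta)\asymp\min\{\Delta^{2/\nu},\Delta^2N^{\nu-1}\}$. For $t\le NK$, the inequality $F(\Delta)<K/t$ forces $\Delta\lesssim(K/t)^{\nu/2}$. This gives the upper bound on $r^\star$.

For the lower bound, take $t=T$ and let $\Delta$ be a small constant multiple of $(K/T)^{\nu/2}$. If this value is below $1/T$, use $r^\star\ge1$ instead. ∎

#### Proof of Corollary 3

*Common shock.* The eigenvalue $1-\omega_+$ has multiplicity $N-1$. It is the smallest eigenvalue, so it is at most $\tau_i^2=T^{-2}$. Hence $F(\Delta)\ge1/4$ for $\Delta\ge1/T$. By (6), no set is overloaded at a time $t\ge4K$ and common accuracy $4K/t$.

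*Conserved total.* Here $\Omega$ is the sum of $I/(1-\omega_-)\preceq I$ and a positive semidefinite matrix of rank one. For $D_i\in[T^{-2},1]$, Lemma 3 gives
$$\frac12\max\Big\{1,\sum_{i\in S}D_i\Big\}\le\operatorname{cap}(S;D)\le1+\sum_{i\in S}D_i.\tag{7}$$
The two lower bounds come from $\operatorname{cap}(\{i\};D)=\psi(D_iT^2)$ and from part (i). The upper bound comes from part (iii).

Take $R_j=4r_j$, and let $S\subseteq\{j:R_j\le t\}$ have size $n$. If $t\ge2nK$, then (7) gives $t\operatorname{cap}(S;D)\ge nK$. Suppose $t<2nK$. At least $n/2$ indices $j\in S$ satisfy $j\ge n/2$, and each of these has $R_j^2\ge4Kt$. Then
$$t\operatorname{cap}(S;D)\ge\sum_{j\in S}\frac{R_j^2}{2t}\ge nK.$$
Thus $R$ lies in the region, and by symmetry so do its permutations.

Conversely, let $r$ be the $j$-th smallest coordinate of a vector in the region. Put $m=\min\{jK,T\}\ge K$ and $t=\lfloor m/2\rfloor\ge m/3$. If $r>t$, then $r\ge m/3\ge r_j/3$. Otherwise, the constraint for the $j$ smallest coordinates and (7) give
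$$jK\le t+jr^2/t.$$
Since $t\le jK/2$, we obtain $r^2\ge Kt/2\ge r_j^2/6$. ∎
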